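# Diverging to a Solution of Linear Inequalities in Polynomially Many Newton Steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Motzkin and Stewart proposed solving $Ax\ge 0$, where $A$ is $m\times n$ of rank $n$, by minimizing a sum of exponentials. Stewart asked what happens when the exponential is replaced by another function. For each fixed $a\in(0,1]$ we give a replacement that is independent of $A$ and of its dimensions. With it, Newton's method with exact line search, started at zero, yields a certified solution with as many strict inequalities as possible in $O(mL^{1+a}+m^{3/2}L^{a})$ iterations. Here $L=\ln(2m\chi)$, and $\chi$ is the supremum of the norms of the diagonally weighted projections onto the range of $A$. Thus a linear program with integer data is solved by one unconstrained minimization in polynomially many iterations.

Within a class of regular functions, we determine exactly which ones give a polynomial bound for every method that reduces the objective at least as much as a Newton step does. We also show that the exponentials can be kept if a bound on $L$ is known and scaled copies of the rows are appended. All counts are of iterations in real arithmetic, and they do not improve on those of path-following methods.

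## 1 Introduction

In this paper we will be concerned with the inequality

$$Ax\ge 0, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix of rank $n$ with rows $a_i^{\mathrm T}$. Following Stewart [14], we call a solution *maximally positive* (MP) if it makes as many components of $Ax$ positive as any solution does. We will look for one by minimizing

$$f(x)=\sum_{i=1}^m\varphi(a_i^{\mathrm T}x), \tag{1.2}$$

where $\varphi$ is a convex function that decreases from $\infty$ to $0$.

The choice $\varphi(t)=e^{-t}$ goes back to Motzkin [10]. For this choice Stewart showed that Newton's method with line search either converges, in which case (1.1) has only the trivial solution, or diverges in a way that reveals an MP solution. He gave no bound on the number of iterations, and his procedure needs tolerances to tell divergent components from convergent ones. He closed by asking how the method is affected by the scaling of the rows and by the choice of $\varphi$.

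We shall show that the right choice makes the number of iterations polynomial. One function that works for every matrix is

$$\varphi(t)=\begin{cases}\dfrac{1}{1+\ln(1+t)}, & t\ge 0,\\[2mm] \dfrac{2+e^{-3t}}{3}, & t\le 0.\end{cases} \tag{1.3}$$

The iteration is otherwise unchanged. It needs no interior starting point, penalty parameter, condition estimate, or tolerance.

Polynomial methods for this problem are of course known. Karmarkar [8] and Iri and Imai [7] reduce a fixed potential inside a feasible region. Path following, begun by Renegar [13], produces MP solutions through a self-dual embedding [18] in fewer iterations than ours. Dadush, Végh, and Zambelli [2] obtain them by repeated rescaling. Newton's method has also been applied to unconstrained formulations of linear programming, by Mangasarian [9] and by Otemissov and Abdikarimova [12], but we know of no bound polynomial in the input length for either method.

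The closest positive results come from the self-concordance theory of Nesterov and Nemirovskii [11]. Dvurechensky and Nesterov [4] apply it to unconstrained formulations of strictly feasible problems. The theory does not cover (1.2), however. A self-concordant function with nonsingular Hessian that is bounded below attains its minimum. Hence, whenever (1.1) has a nontrivial solution, *no* choice of $\varphi$ makes $f$ self-concordant. The practical difficulty is that a line search can make some components of $Ax$ arbitrarily large. These have almost no weight in the Newton equations, yet they might block the next step. We exclude this by combining the homogeneity of (1.1) with Stewart's bound on weighted pseudo-inverses, in such a way that only the logarithm of his bound enters the count.

The next section collects notation and a lemma. In §3 we give a stopping test that needs no tolerances, and in §4 we bound the number of iterations needed to pass it. In §5 we prove a converse, and in §6 we return to the exponential function. Some remarks on the scope of the results end the paper.

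## 2 Preliminaries

Unmarked norms are Euclidean. For a vector $u$ we write $u=u_+-u_-$, where $u_+$ and $u_-$ are its positive and negative parts. If $D$ is diagonal with positive diagonal elements, then

$$P_D=A(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D$$

is the projection onto the range of $A$ that is orthogonal in the inner product $u^{\mathrm T}Dv$. Set

$$\chi=\sup_D\|P_D\|,\qquad \kappa=\chi\sqrt m,\qquad L=\ln(2m\chi).$$

Clearly $\chi\ge1$. That $\chi$ is finite follows from Theorem 5 of [14]; see also Dikin [3] and Todd [15]. Its logarithm was used as a measure of complexity by Vavasis and Ye [16].

A weighted least squares solution is a convex combination of the solutions of the nonsingular $n\times n$ subsystems [1]. Hence

$$\chi\le\max_I\|AA_I^{-1}\|, \tag{2.1}$$

where $A_I$ ranges over the nonsingular $n\times n$ submatrices of $A$. By Cramer's rule, if $A$ is an integer matrix then $L$ is at most a constant times its length in bits.

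We will need a form of Hoffman's error bound [6]. Its connection with $\chi$ is known (see [19]), but the proof is short.

**Lemma 1** *If $u$ is in the range of $A$, there is a $u'\ge0$ in that range with $\|u-u'\|\le\chi\|u_-\|$. The same holds for the null space of $A^{\mathrm T}$, with $2\chi$ in place of $\chi$.*

**Proof.** Let $\mathcal U$ be the subspace in question. For $M>0$ let $v$ minimize $\|v-u_+\|^2+M\|v_-\|^2$ over $\mathcal U$. Then $v-u_+-Mv_-$ is orthogonal to $\mathcal U$. Each component of this vector is a positive multiple of the corresponding component of $v-u_+$. Thus $v$ is a diagonally weighted projection of $u_+=u+u_-$ onto $\mathcal U$, and $v-u$ is the same projection of $u_-$.

The weighted projections onto the range of $A$ have norm at most $\chi$. Those onto the null space of $A^{\mathrm T}$ have the form $I-P_D^{\mathrm T}$, and so have norm at most $2\chi$. Comparison with $v=0$ gives $M\|v_-\|^2\le\|u_+\|^2$. We may therefore take for $u'$ any limit point of $v$ as $M\to\infty$. ∎

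We now describe the functions to be used. Given $\varphi$, put

$$s(t)=1+\max\{t,0\},\qquad y=-\varphi',\qquad h=\varphi'',\qquad w=sy.$$

We call $\varphi$ *admissible* if it is twice continuously differentiable, $\varphi(0)=1$, $\varphi(+\infty)=0$, $y>0$, and

$$h=(1+p)\,y/s, \tag{2.2}$$

where $0\le p(t)\le2$ for all $t$ and $p$ is nonincreasing on $[0,\infty)$.

For an admissible function, $w$ is nonincreasing on the whole line and tends to zero. For $\sigma\ge1$ we write $W(\sigma)=w(\sigma-1)$, so that

$$\frac{d\ln W}{d\ln\sigma}=-p(\sigma-1). \tag{2.3}$$

By convexity $\varphi(t)\ge 1-W(1)t$. Consequently

$$f(x)\le m\quad\Longrightarrow\quad Ax\ge-\beta\mathbf 1,\qquad\text{where }\beta=m/W(1). \tag{2.4}$$

Our principal examples are defined for $0<a\le1$ by

$$\varphi_a(t)=\begin{cases}[1+\ln(1+t)]^{-a}, & t\ge0,\\[1mm] 1+\dfrac{a}{2+a}\left(e^{-(2+a)t}-1\right), & t\le0.\end{cases}$$

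The function $\varphi_1$ is (1.3). Differentiation gives $p=1+a$ for $t\le0$, and

$$p(\sigma-1)=\frac{1+a}{1+\ln\sigma},\qquad W(\sigma)=\frac{a}{(1+\ln\sigma)^{1+a}}. \tag{2.5}$$

The two pieces agree to second order at zero, so $\varphi_a$ is admissible.

## 3 Recognizing a solution

Each Newton step will furnish a vector $t=Ax$ and a vector $z$ with $A^{\mathrm T}z=0$. We submit the pair to the following test, which adapts Ye's termination procedure for interior point methods [17]. For each of the at most $m+1$ sets of the form $\mathcal P=\{i:t_i>\tau\}$, with complement $\mathcal Z$:

1. Project $t$ orthogonally onto the vectors in the range of $A$ that vanish on $\mathcal Z$. Call the result $\bar t=A\bar x$.
2. Project $z$ orthogonally onto the vectors in the null space of $A^{\mathrm T}$ that vanish on $\mathcal P$. Call the result $\bar z$.
3. If $\bar t$ is positive on $\mathcal P$ and $\bar z$ is positive on $\mathcal Z$, the test is *passed*, with output $\bar x$ and $\bar z$.

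The test cannot give a wrong answer. The vector $\bar x$ solves (1.1), and for any solution $x$ the equation $\bar z^{\mathrm T}Ax=0$ forces $Ax$ to vanish on $\mathcal Z$. Thus $\bar x$ is an MP solution and $\bar z$ certifies the fact. If $\mathcal P$ is empty, $\bar z$ certifies that there is no nontrivial solution.

The following theorem says when the test must be passed. Its constants are needed only in the analysis.

**Theorem 2** *Let $\beta\ge0$ and $\rho\ge3\kappa^2(1+\beta)$. Suppose that $t=Ax\ge-\beta\mathbf 1$, that $A^{\mathrm T}z=0$, and that*

$$z_i\ge\begin{cases}1/s(t_i) & \text{if } s(t_i)\le\rho,\\ -1/\rho & \text{otherwise.}\end{cases} \tag{3.1}$$

*Then $t$, together with any positive multiple of $z$, passes the test.*

**Proof.** By Lemma 1 there are vectors $t'\ge0$ in the range of $A$ and $z'\ge0$ in the null space of $A^{\mathrm T}$ with

$$\|t-t'\|\le\kappa\beta,\qquad \|z-z'\|\le\frac{2\kappa}{\rho}<\frac1{\kappa(1+\beta)}.$$

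Take $\mathcal P=\{i:t_i>\kappa\beta\}$. For $i\in\mathcal Z$ we have $s(t_i)\le\kappa(1+\beta)\le\rho$. Therefore

$$t_i>\|t-t'\|\quad(i\in\mathcal P),\qquad z_i>\|z-z'\|\quad(i\in\mathcal Z). \tag{3.2}$$

It follows that $t'$ is positive on $\mathcal P$ and $z'$ is positive on $\mathcal Z$. Since these two nonnegative vectors are orthogonal, $t'$ vanishes on $\mathcal Z$ and $z'$ vanishes on $\mathcal P$. They thus lie in the subspaces of steps 1 and 2, whence $\|t-\bar t\|\le\|t-t'\|$ and $\|z-\bar z\|\le\|z-z'\|$. By (3.2), $\bar t$ and $\bar z$ have the required signs. Scaling $z$ does not affect the outcome. ∎

## 4 The speed of Newton's method

Let $\varphi$ be admissible. At a point $x$ put $t=Ax$, and write $s_i,y_i,h_i,w_i,p_i$ for the values of the corresponding functions at $t_i$. Let $D=\operatorname{diag}(h_i)$. The Newton direction $d$, the Newton decrement $\lambda$, and the residual $z$ are given by

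$$d=(A^{\mathrm T}DA)^{-1}A^{\mathrm T}y,\qquad \lambda^2=y^{\mathrm T}Ad=\sum_ih_i(Ad)_i^2,\qquad z=y-DAd. \tag{4.1}$$

Note that $A^{\mathrm T}z=0$. We say that $x$ passes the test if this $t$ and $z$ do.

We call $\{x^k\}$ a *Newton descent sequence* if

$$f(x^{k+1})\le\min_{0\le\alpha\le1}f(x^k+\alpha d^k). \tag{4.2}$$

Newton's method with exact line search generates such a sequence. (If $Ad^k\ge0$, the line may contain no minimum, and then any step $\alpha\ge1$ will do.) Condition (4.2) also allows any further moves that do not increase $f$.

For the rest of this section $\beta$ is given by (2.4), and

$$\rho=3\kappa^2(1+\beta),\qquad q=p(\sqrt\rho-1),\qquad \Gamma=2+\sqrt m\,q\,\rho^{q/4}. \tag{4.3}$$

The analysis turns on the size of the relative changes $\delta_i=(Ad)_i/s_i$. The first lemma is the usual estimate for a damped step.

**Lemma 3** *If $0\le\alpha\le1/5$ and $\alpha\|\delta\|_\infty\le1/10$, then*

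$$f(x+\alpha d)\le f(x)-\alpha\lambda^2/2.$$

**Proof.** For $|\tau|\le s_i/10$ we have $s(t_i+\tau)\ge0.9s_i$. By (2.2), $|(\ln y)'|\le3/s$, so $y(t_i+\tau)\le e^{1/3}y_i$. Hence

$$h(t_i+\tau)\le \frac{3e^{1/3}y_i}{0.9s_i}\le5h_i.$$

Taylor's theorem now gives $f(x+\alpha d)\le f(x)-\alpha\lambda^2+\tfrac52\alpha^2\lambda^2$. ∎

Since $h_i\ge w_i/s_i^2$, equation (4.1) shows that

$$|\delta_i|\le\lambda/\sqrt{w_i}. \tag{4.4}$$

This is the kind of bound used for self-concordant functions. It is of no use for the large components, because $w_i\to0$ as $t_i\to\infty$ and we have no control over how large a line search makes them. The next lemma bounds their relative changes however large they are.

**Lemma 4** *If $f(x)\le m$ and $s_i>\rho$, then $|\delta_i|\le\Gamma$.*

**Proof.** We have $Ad=P_Db$, where $b_j=y_j/h_j=s_j/(1+p_j)$. Since $s=t+\mathbf 1+t_-$, we may write

$$b=t+\mathbf 1+t_-+u,\qquad u_j=-\frac{p_js_j}{1+p_j}.$$

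Split $u=u'+u''$, where $u'$ contains the components for which $s_j\le s_i/\kappa$ and $u''$ contains the others. Because $t$ is in the range of $A$, we have $P_Dt=t$. Thus

$$Ad=t+P_D(\mathbf 1+t_-+u')+P_Du''. \tag{4.5}$$

We bound the $i$th component of each term. For the first, $0<t_i\le s_i$.

For the second, observe that

$$s_i/\kappa>\rho/\kappa\ge\max\{1+\beta,\sqrt\rho\}.$$

The components of $\mathbf 1+t_-$ lie in $[1,1+\beta]$ by (2.4), and those of $u'$ lie in $[-s_i/\kappa,0]$. The components of the sum are therefore at most $s_i/\kappa$ in magnitude. By the definition of $\chi$, the second term has norm at most $\chi\sqrt m\,s_i/\kappa=s_i$.

For the third, let $j$ be an index with $s_j>s_i/\kappa$. Then $p_j\le q$, and by (2.3)

$$w_j\le W(s_i/\kappa)\le\kappa^qw_i\le\rho^{q/2}w_i.$$

Moreover $h_ju_j^2=w_jp_j^2/(1+p_j)\le q^2w_j$. Since $P_D$ does not increase the $D$-norm,

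$$\frac{w_i}{s_i^2}(P_Du'')_i^2\le h_i(P_Du'')_i^2\le\sum_jh_j(u_j'')^2\le mq^2\rho^{q/2}w_i.$$

The third term thus contributes at most $\sqrt m\,q\,\rho^{q/4}s_i$. Adding the three bounds proves the lemma. ∎

With these lemmas in hand we can prove the main result.

**Theorem 5** *Let $\varphi$ be admissible, and let $\{x^k\}$ be a Newton descent sequence with $f(x^0)\le m$; for example, let $x^0=0$. Then some $x^k$ with*

$$k\le\frac{240\,m\,\Gamma}{W(\rho)} \tag{4.6}$$

*passes the test, and so yields a certified MP solution. For $\varphi=\varphi_a$ the bound is*

$$O\!\left(mL^{1+a}+m^{3/2}L^a\right), \tag{4.7}$$

*with a constant that depends only on $a$.*

**Proof.** Write $W=W(\rho)$. Every iterate satisfies $f(x)\le m$. We will show that an iterate either passes the test or is followed by a definite decrease in $f$.

Suppose first that $\lambda^2\le W/12$. From (4.1) and $h_i\le3w_i/s_i^2$,

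$$z_i\ge y_i-\lambda\sqrt{h_i}\ge\frac{w_i-\frac12\sqrt{Ww_i}}{s_i}.$$

If $s_i\le\rho$, then $w_i\ge W$ and $z_i\ge W/(2s_i)$. If $s_i>\rho$, then $w_i\le W$ and $z_i\ge-W/(2\rho)$. Hence $2z/W$ satisfies (3.1), and the test is passed by (2.4) and Theorem 2.

Suppose instead that $\lambda^2>W/12$. Apply (4.4) to the components with $s_i\le\rho$ and Lemma 4 to the others. This gives

$$\|\delta\|_\infty\le\mu\equiv\max\{\lambda/\sqrt W,\ \Gamma\}.$$

By Lemma 3 with $\alpha=1/(10\mu)$, and by (4.2), the next iterate reduces $f$ by at least

$$\frac1{20}\min\left\{\lambda\sqrt W,\ \frac{\lambda^2}{\Gamma}\right\}\ge\frac W{240\,\Gamma}.$$

Since $f$ is positive and $f(x^0)\le m$, this establishes (4.6).

For $\varphi_a$ we have $\rho=3m\chi^2(1+m/a)$, so $\ln\rho$ lies between two positive multiples of $L$. By (2.5), $q\le4/\ln\rho$, and hence

$$\Gamma\le2+\frac{4e\sqrt m}{\ln\rho},\qquad \frac1W=\frac{(1+\ln\rho)^{1+a}}a .$$

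Substituting in (4.6) gives (4.7). ∎

An exact line search is not essential. Suppose $\alpha$ is halved, starting from one, until $f$ decreases by at least $\alpha\lambda^2/2$. By Lemma 3 the accepted step is at least half the one used in the proof, so the bound at most doubles.

Because the solution found is maximally positive, one run suffices for a linear program. Consider the problem of maximizing $c^{\mathrm T}u$ subject to $Gu\le g$ and $u\ge0$. Form the homogeneous system of Goldman and Tucker [5]:

$$u\ge0,\quad v\ge0,\quad\tau\ge0,\quad\tau g-Gu\ge0,\quad G^{\mathrm T}v-\tau c\ge0,\quad c^{\mathrm T}u-g^{\mathrm T}v\ge0. \tag{4.8}$$

**Corollary 6** *Let (4.8) have $N$ unknowns and integer data of total length $\Lambda\ge N$ bits. Fix $a\in(0,1]$, and apply Newton's method with exact line search, starting at zero, to the function (1.2) formed from (4.8) and $\varphi_a$. Within $O(N\Lambda^{1+a})$ iterations the test yields either optimal solutions of the program and its dual or a certificate that the program has no optimal solution.*

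**Proof.** The matrix of (4.8) has $2N$ rows and rank $N$, and $L=O(\Lambda)$ by (2.1). Hence (4.7) is $O(N\Lambda^{1+a})$. By the duality theorem, the program has an optimal solution exactly when (4.8) has a solution with $\tau>0$. This happens exactly when an MP solution has $\tau>0$, and then $u/\tau$ and $v/\tau$ are optimal. ∎

## 5 Why the tail must be heavy

The functions $\varphi_a$ approach zero very slowly, and one may wonder whether a tail such as $1/t$ would serve as well. For the class of sequences covered by Theorem 5 it will not.

**Theorem 7** *For an admissible function $\varphi$ the following statements are equivalent.*

1. *There is a polynomial in $m$ and $L$ that bounds the index of the first iterate to pass the test, for every $A$ and every Newton descent sequence with $f(x^0)\le m$.*
2. *There are constants $C$ and $r$ such that $1/W(\sigma)\le C(1+\ln\sigma)^r$ for all $\sigma\ge1$.*

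**Proof.** Assume the second statement. Since $p$ is nonincreasing, (2.3) gives

$$\rho^{q/2}\le \frac{W(1)}{W(\sqrt\rho)}\le \frac{W(1)}{W(\rho)}.$$

Thus $\Gamma\le2+2\sqrt{mW(1)/W(\rho)}$, and (4.6) is bounded by a polynomial in $m$ and $L$.

For the converse we construct a slow sequence. Constants in the construction depend only on $\varphi$. Let $\epsilon>0$ be a small constant, to be fixed below. For $\sigma$ so large that $M=\epsilon/\sqrt{W(\sigma)}\ge2$, put $R=\sigma M$ and

$$A=\begin{pmatrix}I_3\\ Rc^{\mathrm T}\end{pmatrix},\qquad c=(1,-9,0)^{\mathrm T}.$$

By (2.1), $\chi=O(R)$. Consider the points

$$x(\xi)=\left(9\xi+\frac{\sigma-1}R,\ \xi,\ 0\right)^{\mathrm T},\qquad0\le\xi\le\frac1{18}.$$

At each of them $t_1,t_2\in[0,1]$, $t_3=0$, and $t_4=\sigma-1$, so that $f\le4=m$. None of them passes the test. Indeed $A(10,1,1)^{\mathrm T}>0$, so a successful $\mathcal P$ would have to contain every index, and then $\bar t=t$ has a zero component.

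Let $H=\operatorname{diag}(h_1,h_2,h_3)$ and $b=(b_1,b_2,b_3)^{\mathrm T}$, where $b_i=y_i/h_i$. The Newton direction at $x(\xi)$ satisfies

$$(H+\eta cc^{\mathrm T})d=Hb+\eta\,\frac{b_4}R\,c,$$

where $\eta=h_4R^2\le3\epsilon^2$ and $0<b_4/R\le1$. The components of $b$ lie in $[1/3,2]$, so $c^{\mathrm T}b\le-1$. The diagonal of $H$ is bounded below by a positive constant. We may therefore fix $\epsilon$, independently of $\sigma$ and $\xi$, so that $\|d-b\|_\infty\le1/20$. Then

$$c^{\mathrm T}d\le-1/2,\qquad\|d\|_\infty\le3.$$

If a step $\alpha\ge0$ does not increase $f$, then (2.4) gives $\sigma-1-\alpha R/2\ge-\beta$. Hence $\alpha\le2(1+\beta)/M$. Such a step does not decrease the fourth term of $f$, and by convexity it decreases each of the others by at most $3\alpha W(1)$. Thus no step along $d$ reduces $f$ by more than $C_1/M$, for some constant $C_1$.

On the other hand, $f(x(\xi))$ decreases with $\xi$ at a rate of at least $y(1)$. The points

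$$x^k=x\!\left(\frac{kC_1}{y(1)M}\right),\qquad 0\le k\le\frac{y(1)M}{18C_1},$$

therefore begin a Newton descent sequence, and all of them fail the test.

If the first statement holds, it follows that $M\le C_2(1+\ln\sigma+\ln M)^{r'}$ for some constants $C_2$ and $r'$. Hence $M$, and with it $1/W(\sigma)$, is bounded by a polynomial in $\ln\sigma$. ∎

If $\varphi$ is admissible and $W(\sigma)$ is proportional to $\sigma^{-p}$ for a constant $p>0$, the construction gives at least a constant times $\chi^{p/(p+2)}$ iterations. The slow sequence uses the freedom in (4.2) to leave the Newton line. Theorem 7 is therefore not a lower bound for the exact line search itself.

## 6 Keeping the exponentials

We turn now to the scaling of the rows. A sum of exponentials with geometrically decreasing rates behaves like a logarithm over a long interval. This suggests leaving Stewart's algorithm as it is and giving it the matrix

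$$B=\begin{pmatrix}A\\2^{-1}A\\ \vdots\\2^{-J}A\\-2^{-J}A\end{pmatrix}.$$

The last block keeps the iterates within that interval. We pay for this by having to know a bound on $L$. In return Lemma 4 is not needed, and the argument follows the self-concordant pattern of [11].

The function $\mathbf 1^{\mathrm T}\exp(-Bx)$ has the form (1.2), with $\varphi$ replaced by

$$\psi(t)=\sum_ce^{-ct},\qquad c\in\{1,2^{-1},\dots,2^{-J},-2^{-J}\}.$$

We define $d$, $\lambda$, and $z$ by (4.1), with $y=-\psi'$ and $h=\psi''$. The test and the number $L$ still refer to $A$.

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $J\ge CL$ be an integer, and apply Newton's method with exact line search to $\mathbf 1^{\mathrm T}\exp(-Bx)$, starting at zero. Then within $CmJ$ iterations an iterate passes the test and yields a certified MP solution of (1.1).*

**Proof.** Put $T=2^J$ and $F=f(0)=m(J+2)$. We may assume that $T\ge32$. Let $r=\min\{s(t),T\}$. We begin with three estimates for $\psi$.

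Choose a positive rate $c$ with $1/(2r)<c\le1/r$. If $s\le T$, its term contributes at least $1/(4er^2)$ to $h$. If $s>T$, the term with the negative rate contributes at least $1/T^2$. Hence

$$h(t)\ge\frac1{11r^2}. \tag{6.1}$$

Next let $|\tau|\le r/2$. If there are rates $c>4/r$, then $r>4$ and $t+\tau\ge r/4$. Using $e^{-u}\le6/u^3$, we find that their total contribution to $h(t+\tau)$ is at most

$$\sum_{c>4/r}\frac{384}{cr^3}\le\frac{192}{r^2}.$$

The other terms change by a factor of at most $e^2$ between $t$ and $t+\tau$. Together with (6.1), this gives an absolute constant $C_1\ge1$ such that

$$h(t+\tau)\le C_1h(t)\qquad(|\tau|\le r/2). \tag{6.2}$$

The same splitting with $\tau=0$ gives

$$h(t)\le\frac{214}{r^2}+\frac{e^{t/T}}{T^2}\qquad(t\ge0). \tag{6.3}$$

We claim that, with $\gamma=1/110$,

$$y\ge\gamma\sqrt h\qquad\text{when } s\le T/32. \tag{6.4}$$

For $t\ge0$ we have $y\ge1/(2es)-e^{1/32}/T\ge1/(7s)$, while $h\le215/s^2$ by (6.3). For $t<0$, let $h_+\ge1$ be the contribution of the positive rates to $h$. Then $y\ge h_+-1/T$ and $h\le h_++1/T^2$. In both cases (6.4) follows.

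By (4.1) and (6.1), $|(Ad)_i|\le4\lambda r_i$. It follows from (6.2) and Taylor's theorem that the step $\alpha=1/(C_1+8\lambda)$ reduces $f$ by at least $\alpha\lambda^2/2$. As long as $\lambda>\gamma/2$, this exceeds a positive absolute constant. Within $O(F)$ iterations we therefore reach a point with $\lambda\le\gamma/2$.

At this point $z_i\ge y_i-\tfrac12\gamma\sqrt{h_i}$. If $s_i\le T/32$, then (6.1) and (6.4) give $z_i\ge\gamma/(7s_i)$. If $s_i>T/32$, then $y_i\ge-F/T$, because $e^{t_i/T}\le f(x)\le F$. By (6.3) we then have $z_i\ge-C_2F/T$, where $C_2\ge1$ is an absolute constant. Thus $7z/\gamma$ satisfies (3.1) with

$$\rho=\frac{\gamma T}{7C_2F}\le\frac T{32}.$$

Finally, $e^{-t_i}\le F$ implies $t_i\ge-F$. Theorem 2 therefore applies if $\rho\ge3m\chi^2(1+F)$. For this it suffices that $2^J/(J+2)^2$ exceed a certain constant times $m^3\chi^2$, which is true for $J\ge CL$ when $C$ is large enough. ∎

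## 7 Conclusions

With a logarithmic tail, the method of Motzkin and Stewart needs only polynomially many iterations, and the same function serves for all problems. The scaling of the rows then has only a mild effect on the bound. If $S$ is a positive diagonal matrix, the weighted projections for $SA$ are the matrices $SP_DS^{-1}$. Hence $L$ grows by at most the logarithm of the condition number of $S$.

The results have definite limits. For linear programs the bound is within a factor $\Lambda^a$ of Karmarkar's $O(N\Lambda)$, but it does not reach the $O(\sqrt N\Lambda)$ of path following. We have counted iterations in real arithmetic and have not analyzed rounding errors. The converse in §5 concerns all sequences satisfying (4.2), not the exact line search alone.

Stewart also asked about conjugate gradient methods. Theorem 5 permits any number of conjugate gradient steps between Newton steps, provided they do not increase $f$. It says nothing about a method that dispenses with the Newton equations altogether.
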